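\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\title{Lower-order terms and universality for the expected number of real roots of random polynomials from evolutionary game theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Duong and Pham proved that, for i.i.d.\ standard Gaussian $\xi_k$ and fixed $\gamma>0$, the polynomial $\sum_k\xi_k\binom nk^\gamma x^k$ has $\sqrt{2\gamma n}\,(1+o(1))$ real roots on average. Under the same assumptions we show that this mean equals $\sqrt{2\gamma(n+1)-1}$ plus a complete asymptotic series in integer powers of $1/n$, with an explicit constant term. For $\gamma=1$, the case that describes equilibria of random games, the Gaussian mean lies between $\sqrt{2n}-0.91$ and $\sqrt{2n}-0.27$ for every $n\ge1$. This proves the conjectured formula $\sqrt{2n}+O(1)$. We also find the Gaussian mean up to a bounded error uniformly in $0\le\gamma\le1$. Finally, for fixed $\gamma>0$, the leading term is the same for all i.i.d.\ coefficients with mean zero and variance one. If $\E\,\xi_0^4\log(1+|\xi_0|)<\infty$, the remainder is an explicit multiple of $\log n$, plus a constant, plus $o(1)$.
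\end{abstract}

\section{Introduction}

\subsection{Background from evolutionary games and random polynomials}

Suppose that two strategies A and B compete in a large population whose members meet in groups of $n+1$ players. Let $\xi_k$ be the payoff of A minus the payoff of B against $n$ co-players, $k$ of whom use A. A frequency $y\in(0,1)$ of A is an equilibrium of the replicator dynamics exactly when $x=y/(1-y)$ is a root of
\begin{equation}\label{game}
\sum_{k=0}^n\xi_k\binom nkx^k .
\end{equation}
For random payoffs, counting internal equilibria therefore means counting the positive roots of a random polynomial.

We work with the larger family
\begin{equation}\label{family}
P_n(x)=\sum_{k=0}^n\xi_k\sqrt{w_k}\,x^k,\qquad
w_k=\left[\binom{n+\alpha}{n-k}\binom{n+\beta}{k}\right]^{\gamma},
\end{equation}
where $\alpha,\beta>-1$, $\gamma\ge0$, and the $\xi_k$ are independent copies of a real random variable $\xi$ with mean $0$ and variance $1$. The polynomial \eqref{game} is the case $\alpha=\beta=0$, $\gamma=1$. Let $N_n$, $N_n^+$ and $N_n^-$ be the numbers of real, positive and negative roots of $P_n$. They are counted with multiplicity and set to $0$ if $P_n\equiv0$. We write $E_n$ for the value of $\E N_n$ \emph{when $\xi$ is standard Gaussian}.

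Two cases with $\alpha=\beta=0$ are classical. For $\gamma=\frac12$ (elliptic polynomials) one has $E_n=\sqrt n$, see \cite{EK}. For $\gamma=0$ (Kac polynomials) one has $E_n\sim\frac2\pi\log n$, and Wilkins \cite{W} found a complete expansion.

Less is known about \eqref{game}. Duong and Han \cite{DH16} bounded $E_n$ between multiples of $\sqrt n$ and $\sqrt n\log n$. Emiris, Galligo and Tsigaridas \cite{EGT} proved
\begin{equation}\label{conj}
E_n=\sqrt{2n}+O(1)
\end{equation}
for a model with modified variances, and conjectured it for \eqref{game}. A formal derivation appears in \cite{DTH}. The best rigorous asymptotic result that we know is due to Can, Duong and Pham \cite{CDP}:
\begin{equation}\label{cdp}
E_n=\sqrt{2\gamma n}\,(1+o(1))\qquad\text{if $\alpha=\beta=0$ and $\gamma>0$, or if $\gamma=1$.}
\end{equation}
They pointed out the resulting phase transition at $\gamma=0$. For $\gamma=1$ and $\alpha=\beta$ they also gave explicit bounds for finite $n$, which differ by a factor of order $\log n$. They asked whether \eqref{cdp} holds for non-Gaussian coefficients. Duong and Han \cite[Section 4]{DH23} later conjectured this for \eqref{game}, and observed in simulations that the next term appeared to be bounded.

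\subsection{Main results}

The first theorem proves \eqref{conj}, with constants that are valid for every group size.

\begin{theorem}[Estimates for all $n$]\label{T1}
Let $\gamma=1$, $\alpha,\beta>-1$ and $c_*=\frac14\max\{2,\,2\alpha+1,\,2\beta+1\}$. For every $n\ge1$,
\[
\sqrt{2n}-\frac4\pi\sqrt{c_*}\le E_n\le\sqrt{2n}+2 .
\]
If $\alpha,\beta\ge0$, then $E_n\le\sqrt{2n}+1-4/\pi$. In particular, $0.27<\sqrt{2n}-E_n<0.91$ for the polynomial \eqref{game}.
\end{theorem}

The second theorem replaces the error $o(\sqrt n)$ in \eqref{cdp} by an expansion to all orders. Put
\[
D_n=\gamma(2n+\alpha+\beta+2)-1 .
\]
For $\lambda>0$, let $V_\alpha(\lambda)$ be the variance of the distribution on $\{0,1,2,\dots\}$ with probabilities proportional to
\begin{equation}\label{nu}
\nu_k=\frac{\lambda^{2\gamma k}}{\big[k!\,(1+\alpha)(2+\alpha)\cdots(k+\alpha)\big]^\gamma}.
\end{equation}

\begin{theorem}[Complete expansion]\label{T2}
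Fix $\gamma>0$ and $\alpha,\beta>-1$. There are real numbers $c_0,c_1,\dots$ such that, for every $M\ge0$,
\[
E_n=\sqrt{D_n}+c_0+\frac{c_1}n+\dots+\frac{c_M}{n^M}+O(n^{-M-1})\qquad(n\to\infty).
\]
The constant term is $c_0=C_\gamma(\alpha)+C_\gamma(\beta)$, where
\[
C_\gamma(\alpha)=\frac1\pi\int_0^\infty\Big(2\gamma\sqrt{V_\alpha(\lambda)}-\sqrt{2\gamma\lambda}\Big)\frac{d\lambda}\lambda
\]
and the integral converges absolutely.
\end{theorem}

Thus a single square root accounts for all half-integer powers of $n$. For \eqref{game}, the distribution \eqref{nu} has second moment $\lambda^2$ and mean $\lambda I_1(2\lambda)/I_0(2\lambda)$, where $I_0,I_1$ are the modified Bessel functions. Hence
\[
E_n=\sqrt{2n+1}+\frac2\pi\int_0^\infty\bigg(\sqrt{1-\frac{I_1(y)^2}{I_0(y)^2}}-\frac1{\sqrt y}\bigg)dy+O(1/n).
\]
The constant is negative by Theorem \ref{T1}; numerically it is about $-0.66$.

The third theorem describes the passage from logarithmic to square-root growth. Its two main terms are comparable when $\gamma$ is of order $(\log n)^2/n$.

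\begin{theorem}[The transition at $\gamma=0$]\label{T3}
Let $\alpha=\beta=0$. There is an absolute constant $C$ such that, for all $n\ge1$ and $0\le\gamma\le1$,
\[
\Big|E_n-\sqrt{2\gamma n}-\frac2\pi\log\frac n{1+\gamma n}\Big|\le C .
\]
\end{theorem}

The last theorem removes the Gaussian assumption. The law of $\xi$ may be discrete. When $\E\xi^4<\infty$, put $\kappa_3=\E\xi^3$, $\kappa_4=\E\xi^4-3$ and
\[
\varkappa_+=\frac{\kappa_3^2}{108\sqrt{2\pi}}-\frac{\kappa_4}{64\sqrt\pi},\qquad
\varkappa_-=-\frac{\kappa_4}{64\sqrt\pi}.
\]

\begin{theorem}[General coefficients]\label{T4}
Fix $\gamma>0$, $\alpha,\beta>-1$ and a law of $\xi$ with mean $0$ and variance $1$.
\begin{enumerate}
\item[(1)] $\E N_n^\pm=\frac12\sqrt{2\gamma n}\,(1+o(1))$ and $\E N_n=\sqrt{2\gamma n}\,(1+o(1))$.
\item[(2)] If $\E\xi^4<\infty$, then
$\E N_n^\pm=\frac12\sqrt{2\gamma n}+\frac{2\gamma}\pi\varkappa_\pm\log n+o(\log n)$.
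\item[(3)] If $\E\,\xi^4\log(1+|\xi|)<\infty$, then the remainders in (2) have finite limits, and there is a constant $C=C(\xi,\gamma,\alpha,\beta)$ such that
\[
\E N_n=\sqrt{2\gamma n}+\frac\gamma{\pi^{3/2}}\Big(\frac{\kappa_3^2}{54\sqrt2}-\frac{\kappa_4}{16}\Big)\log n+C+o(1).
\]
\end{enumerate}
\end{theorem}

The same proof applies if distinct roots are counted. Part (1) proves the universality of the mean conjectured in \cite{DH23}. Part (2) shows that the next term is in general unbounded. For uniform random signs, the mean number of internal equilibria is $\sqrt{n/2}+\frac{\log n}{16\pi^{3/2}}+C+o(1)$. The coefficient of $\log n$ is about $0.011$, which makes it hard to see in simulations.

For elliptic polynomials, universality of the leading term is known from \cite{BD,TV} under stronger assumptions on $\xi$, and from \cite{FK} on compact intervals under finite variance. For Kac polynomials, non-Gaussian constant terms were obtained in \cite{DNV,LN}. The closest result to part (2) is due to Aguirre, Nguyen and Wang \cite{ANW}. They discovered a logarithmic correction depending on $\kappa_3$ and $\kappa_4$ for Weyl polynomials with subgaussian coefficients, on $[0,(1-c)\sqrt n]$ and with error $o(\log n)$. The constants stated in their Theorem 1.11 differ from those in $\varkappa_+/\pi$, although the weights have the same local profile. We therefore give our computation in full in Section \ref{A3}.

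\subsection{Organization of the paper}

Section \ref{S2} expresses $E_n$ through the variance of a discrete distribution. Theorem \ref{T1} is proved in Section \ref{S3}, Theorems \ref{T2} and \ref{T3} in Section \ref{S4}, and Theorem \ref{T4} in Section \ref{S5}. Section \ref{S6} lists remaining questions. Three technical statements are proved in the Appendix.

\section{Kac--Rice formula}\label{S2}

We use the formula in the following form \cite[Theorem 3.2 and Proposition 1.20]{AW}. Let $G$ be a Gaussian process on an interval, not necessarily centred, with $C^1$ paths and positive variance. Then its zeros are almost surely simple, and their expected number is $\int\E\big[|G'(s)|\,\big|\,G(s)=0\big]\,d_s(0)\,ds$, where $d_s$ is the density of $G(s)$.

Put $x=e^{s/2}$ and
\[
Z=\sum_{k=0}^nw_ke^{sk},\qquad p_k=\frac{w_ke^{sk}}Z .
\]
Let $\mu$ and $V=\sigma^2$ be the mean and variance of the distribution $(p_k)$. Then $\mu=d\log Z/ds$ increases from $0$ to $n$, and $V=d\mu/ds$. With $v_k=(k-\mu)/\sigma$, define
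\begin{equation}\label{XY}
X=\frac{P_n(x)}{\sqrt Z}=\sum_k\xi_k\sqrt{p_k},\qquad Y=\sum_k\xi_k\sqrt{p_k}\,v_k,
\qquad\text{so that}\qquad\frac{dX}{ds}=\frac\sigma2Y .
\end{equation}
The vector $(X,Y)$ has identity covariance. In the Gaussian case, the roots on each half-line therefore have intensity $\sigma\,ds/(2\pi)$. For $\gamma>0$ we also use the variable $z$ defined by $x=z^\gamma$, that is, $s=2\gamma\log z$. This gives
\begin{equation}\label{KR}
E_n=\frac1\pi\int_\R\sigma\,ds=\frac1\pi\int_0^n\frac{d\mu}{\sqrt V}=\frac{2\gamma}\pi\int_0^\infty\sigma\,\frac{dz}z .
\end{equation}

Two facts will be used repeatedly. First, the ratio
\begin{equation}\label{ratio}
\frac{p_{k+1}}{p_k}=\left[z^2\,\frac{(n-k)(n-k+\beta)}{(k+1)(k+1+\alpha)}\right]^\gamma
\end{equation}
decreases in $k$, so $(p_k)$ is log-concave. Second, the model is invariant under the \emph{reflection} $k\mapsto n-k$, $s\mapsto-s$, $\alpha\leftrightarrow\beta$.

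\section{Finite group-size estimates}\label{S3}

In this section $\gamma=1$. We regard $V$ as a function of $\mu\in(0,n)$ and write $\bar\mu=n-\mu$ and $\tau=dV/d\mu$.

\subsection{A differential equation for the variance}

\begin{lemma}\label{ode}
We have $\max\{\mu(1-\mu),\bar\mu(1-\bar\mu)\}\le V\le\mu\bar\mu/n$ and $|\tau|\le1$. Moreover,
\begin{equation}\label{TT}
\frac1V=T+\bar T,\qquad
T=\frac{2\mu+\alpha+\tau}{\mu(\mu+\alpha)+V},\qquad
\bar T=\frac{2\bar\mu+\beta-\tau}{\bar\mu(\bar\mu+\beta)+V}.
\end{equation}
The denominators are positive, $T\ge1/\mu$ and $\bar T\ge1/\bar\mu$.
\end{lemma}

\begin{proof}
With $q=e^s$ one has $Z=(1-q)^nJ_n^{(\alpha,\beta)}\big(\frac{1+q}{1-q}\big)$, where $J_n^{(\alpha,\beta)}$ is the Jacobi polynomial \cite{CDP}. Its $n$ zeros lie in $(-1,1)$, so $Z$ has $n$ negative zeros in $q$. As observed in \cite{KY}, $(p_k)$ is then the law of a sum of independent Bernoulli variables, with parameters $r_1,\dots,r_n\in(0,1)$ say. Its first three cumulants are
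\[
\mu=\sum r_i,\qquad V=\sum r_i(1-r_i),\qquad\tau V=\sum r_i(1-r_i)(1-2r_i).
\]
Hence $|\tau|\le1$. The bounds on $V$ follow from $\mu^2/n\le\sum r_i^2\le\mu^2$ and reflection.

By \eqref{ratio}, $\sum_kk(k+\alpha)p_k=e^s\sum_k(n-k)(n-k+\beta)p_k$, and both sums are positive. Thus
\[
\mu(\mu+\alpha)+V=e^s\big(\bar\mu(\bar\mu+\beta)+V\big).
\]
Taking the logarithmic derivative in $\mu$, with $ds/d\mu=1/V$, gives \eqref{TT}.

Finally, let $m_1=\sum r_i^2/\mu$ and $m_2=\sum r_i^2(1-r_i)/V$. Then $V/\mu=1-m_1$ and $\tau=1-2m_2$, so $T\ge1/\mu$ is equivalent to $2m_2\le\mu+m_1$. Chebyshev's sum inequality with weights $r_i/\mu$ gives $m_2\le m_1$, and clearly $m_1\le\mu$. The bound on $\bar T$ follows by reflection.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We compare $V$ with the parabolas $W_d$, $d\ge0$, defined by
\[
\frac1{W_d}=\frac2{\mu+d}+\frac2{\bar\mu+d},\qquad\text{that is,}\qquad W_d=\frac{(\mu+d)(\bar\mu+d)}{2(n+2d)} .
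\]

\emph{Lower bound.} We claim that $V\le W_{c_*}$. If not, the least $d$ with $V\le W_d$ on $(0,n)$ satisfies $d>c_*$. Since $V$ tends to $0$ at both ends, the two graphs are tangent at an interior point. There, with $t=(\mu+d)/(n+2d)$, we have $V=\frac12(\mu+d)(1-t)$ and $\tau=\frac12-t$. Therefore
\[
(\mu+d)(2\mu+\alpha+\tau)-2\big(\mu(\mu+\alpha)+V\big)=\mu\big(2d-\alpha-\tfrac12\big)+d\big(\alpha-\tfrac12\big).
\]
If $\mu\ge d$, the right side is at least $d(2d-1)>0$, so $T>2/(\mu+d)$. If $\mu<d$, the same conclusion follows from $T\ge1/\mu$. Likewise $\bar T>2/(\bar\mu+d)$. Then \eqref{TT} gives $1/V>1/W_d$, a contradiction.

Suppose that $n\ge2c_*$. In \eqref{KR}, use $V\le W_{c_*}$ on $[c_*,n-c_*]$ and $V\le\min(\mu,\bar\mu)$ elsewhere. This gives
\[
E_n\ge\frac4\pi\sqrt{c_*}+\sqrt{2(n+2c_*)}\Big(1-\frac4\pi\arctan\sqrt{2c_*/n}\Big)\ge\sqrt{2n}-\frac4\pi\sqrt{c_*},
\]
because the bracket is nonnegative and $\arctan y\le y$. If $n<2c_*$, then $V\le\mu\bar\mu/n$ gives $E_n\ge\sqrt n$ (a bound known for symmetric weights, see \cite[Section 4]{DH23}). This suffices, since $\sqrt n\ge\sqrt{2n}-(2-\sqrt2)\sqrt{c_*}$.

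\emph{Upper bound for $\alpha,\beta>-1$.} As $E_n\le n$, we may assume $n>2$. For $1<\mu<n-1$,
\[
T\le\frac{2\mu+\alpha+1}{\mu(\mu+\alpha)}\le\frac2{\mu-1},
\]
and similarly $\bar T\le2/(\bar\mu-1)$. So this range contributes at most $\sqrt{2(n-2)}$ to \eqref{KR}. By the lower bounds on $V$ in Lemma \ref{ode}, each of the two remaining intervals contributes at most $1$.

\emph{Upper bound for $\alpha,\beta\ge0$.} We claim that $V\ge W_0$. By Lemma \ref{ode}, the function $nV/(\mu\bar\mu)$ tends to $1$ at both ends. If the claim fails, this function has an interior minimum $r\in(0,\frac12)$. There, with $t=\mu/n$, we have $V=r\mu(1-t)$ and $\tau=r(1-2t)$. Hence
\[
2\big(\mu(\mu+\alpha)+V\big)-\mu(2\mu+\alpha+\tau)=\mu(\alpha+r)>0 .
\]
So $T<2/\mu$, and likewise $\bar T<2/\bar\mu$. By \eqref{TT}, $V>W_0$ at this point, a contradiction. Consequently the integrand below is nonnegative, and
\[
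\sqrt{2n}-E_n=\frac1\pi\int_0^n\big(W_0^{-1/2}-V^{-1/2}\big)d\mu
\ge\frac2\pi\int_0^{1/2}\bigg(\sqrt{\frac2\mu}-\frac1{\sqrt{\mu(1-\mu)}}\bigg)d\mu=\frac4\pi-1 .
\]
This proves Theorem \ref{T1}.\qed

\section{Asymptotic behaviour for Gaussian coefficients}\label{S4}

\noindent\textbf{Strategy of the proof.} We cut the last integral in \eqref{KR} at $z=L/n$ and $z=n/L$. On the main interval we carry the Laplace analysis of \cite{CDP} to all orders, in variables in which every correction is a polynomial. On the two end intervals the integral is very close to an analytic function of $1/n$. So for each $L$, the difference $E_n-\sqrt{D_n}$ is close to a polynomial in $1/n$. Comparing different values of $L$ then gives the expansion.

From now on, $C$ and $c$ denote positive constants that may change from line to line. Unless they are called absolute, they and the implied constants may depend on $\gamma,\alpha,\beta$, the law of $\xi$ and the order of an expansion. They do not depend on $n$, $z$ or $L$.

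\subsection{The main interval and the end intervals}

Put
\[
a=\frac1{\sqrt{nz}},\qquad b=\sqrt{\frac zn},\qquad\ell=\frac1{a+b}=\frac{\sqrt{nz}}{1+z},\qquad t=\frac z{1+z},\qquad u_k=\frac{k-nt}\ell .
\]
Then $ab=1/n$ and $\ell^2=nt(1-t)\le n/4$. Also $|d\log\ell/d\log z|\le\frac12$, and $nz/4\le\ell^2\le nz$ for $z\le1$. The following proposition is proved in Section \ref{A1}.

\begin{proposition}\label{bulk}
Let $\gamma>0$. Statements (a) and (b) hold whenever $\ell$ is sufficiently large.
\begin{enumerate}
\item[(a)] For all $k$, $p_k\le C\ell^{-1}\exp\big(-c|u_k|\min(|u_k|,\ell^{1/6})\big)$. For $|u_k|\le\ell^{1/6}$,
\[
p_k=\sqrt{\gamma/\pi}\;\ell^{-1}e^{-\gamma u_k^2}\big(1+O((1+|u_k|)^3/\ell)\big).
\]
\item[(b)] There are homogeneous polynomials $S_j$ of degree $2j+1$, depending only on $\gamma,\alpha,\beta$, such that for every $J\ge1$,
\[
2\gamma\sigma=\sqrt{D_n}\,\frac{\sqrt z}{1+z}+\sum_{j=1}^{J-1}S_j(a,b)+O(\ell^{-2J-1}).
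\]
\item[(c)] If $\alpha=\beta=0$, $\gamma\le1$ and $\gamma\ell^2$ exceeds a suitable absolute constant, then $2\gamma\sigma=\sqrt{2\gamma}\,\ell+O\big((\gamma\ell^2)^{-1/2}\big)$ with an absolute implied constant.
\end{enumerate}
\end{proposition}

Near the origin we put $z=\lambda/n$. By \eqref{ratio} and \eqref{nu},
\begin{equation}\label{Pi}
\frac{p_k}{p_0}=\nu_k\Pi_k(1/n),\qquad\Pi_k(h)=\prod_{i=0}^{k-1}(1-ih)^\gamma\big(1+(\beta-i)h\big)^\gamma .
\end{equation}
Here $0<\Pi_k(1/n)\le e^{\gamma|\beta|}$ for $k\le n$, and $\Pi_k(1/n)\to1$ for fixed $k$. Hence $V\to V_\alpha(\lambda)$ as $n\to\infty$, and $V\le C\sum_kk^2\nu_k$. For fixed $L$, dominated convergence gives
\begin{equation}\label{edgelimit}
\int_0^{L/n}\sigma\,\frac{dz}z\longrightarrow\int_0^L\sqrt{V_\alpha(\lambda)}\,\frac{d\lambda}\lambda<\infty .
\end{equation}

\begin{proposition}\label{edge}
Let $J\ge1$. For every large integer $L$ there is a polynomial $\Phi$ of degree at most $J+1$ such that
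\[
\int_0^{L/n}\sigma\,\frac{dz}z=\Phi(1/n)+O(L^{-J})\qquad\text{for all }n\ge L^3 .
\]
\end{proposition}

\begin{proof}
Let $\lambda\le L$. For $k\ge2L$, \eqref{ratio} gives $p_{k+1}/p_k\le(\lambda/(2L))^{2\gamma}\le4^{-\gamma}$. Therefore
\[
\sum_{k>4L}k^2p_k\le Ce^{-cL}\min(1,\lambda^{2\gamma}).
\]
Conditioning on $k\le4L$ changes the variance by at most $CL^2$ times this sum. Since $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$, it changes the integral by $O(e^{-cL})$. By \eqref{Pi}, the conditioned variance is $\tilde V(\lambda,1/n)$, where
\[
\tilde V(\lambda,h)=\frac{\sum_{j<k\le4L}(k-j)^2\nu_j\nu_k\Pi_j(h)\Pi_k(h)}{\big(\sum_{k\le4L}\nu_k\Pi_k(h)\big)^2}.
\]
On a complex disc $|h|\le c/L^2$, the functions $\Pi_k$ with $k\le4L$ are holomorphic and satisfy $|\Pi_k-1|\le\frac1{10}$. As the $\nu_k$ are positive, $|\tilde V(\lambda,h)/\tilde V(\lambda,0)-1|\le\frac23$ on this disc. Moreover $\tilde V(\lambda,0)\le CL^2\min(1,\lambda^{2\gamma})$. So the function $h\mapsto\int_0^L\tilde V(\lambda,h)^{1/2}\,d\lambda/\lambda$ is holomorphic and $O(L^2)$ on the disc. Let $\Phi$ be its Taylor polynomial of degree $J+1$. For $0<h\le L^{-3}$, Cauchy's estimates bound the remainder by $CL^2(hL^2)^{J+2}\le CL^{-J}$.
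\end{proof}

\begin{lemma}\label{soft}
Let $(e_n)$ be a real sequence. Suppose that for every $J\ge1$ there are $d$ and $C$ with the following property: for each large integer $L$, some polynomial $\Phi_L$ of degree at most $d$ satisfies $|e_n-\Phi_L(1/n)|\le CL^{-J}$ for all $n\ge L^3$. Then $e_n$ has a complete asymptotic expansion $\sum_{j\ge0}c_jn^{-j}$.
\end{lemma}

\begin{proof}
Fix $M$ and take $J=3M+1$. Let $n_i=8^i$, and let $\varphi_{i,j}$ be the $j$th coefficient of $\Phi_{2^i}$. The polynomial $y\mapsto(\Phi_{2^{i+1}}-\Phi_{2^i})(y/n_{i+1})$ is $O(n_i^{-M-1/3})$ at the points $y=1,\frac12,\dots,\frac1{d+1}$. By Lagrange interpolation, its coefficients obey the same bound. Thus
\[
\varphi_{i+1,j}-\varphi_{i,j}=O(n_i^{j-M-1/3}).
\]
Summing geometric series, we get $\varphi_{i,j}=c_j+O(n_i^{j-M-1/3})$ with some $c_j$ if $j\le M$, and $\varphi_{i,j}=O(n_i^{j-M-1/3})$ if $j>M$. Choosing $i$ with $n_i\le n<n_{i+1}$ gives $e_n=\sum_{j\le M}c_jn^{-j}+O(n^{-M-1/3})$. The coefficients of such an expansion are unique, so they do not depend on $M$. Since $M$ is arbitrary, the lemma follows.
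\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Let $L$ be a large integer and $n\ge L^3$. On $[L/n,n/L]$ we have $\ell^2\ge L/4$. Integrating Proposition \ref{bulk}(b) gives
\begin{equation}\label{bulkint}
\frac{2\gamma}\pi\int_{L/n}^{n/L}\sigma\,\frac{dz}z
=\sqrt{D_n}-\frac4\pi\sqrt{D_n}\arctan\sqrt{L/n}+\frac1\pi\sum_{j=1}^{J-1}\int_{L/n}^{n/L}S_j(a,b)\frac{dz}z+O(L^{-J}).
\end{equation}
With $h=1/n$ we have
\[
\sqrt{D_n}\arctan\sqrt{L/n}=\sqrt{L(2\gamma+D_0h)}\,\sum_{i\ge0}\frac{(-Lh)^i}{2i+1}.
\]
The right side is holomorphic and $O(\sqrt L)$ for $|h|\le1/(2L)$. For $0<h\le L^{-3}$ it is therefore within $O(L^{-J})$ of its Taylor polynomial of degree $J$.

A monomial $a^ib^m$ of $S_j$ has odd degree, so $i\ne m$. Its primitive with respect to $dz/z$ is $2a^ib^m/(m-i)$. At the two endpoints, $(a,b)$ equals $(L^{-1/2},L^{1/2}h)$ and $(L^{1/2}h,L^{-1/2})$. So the integral of $S_j$ is a polynomial in $h$ of degree at most $2j+1$.

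Proposition \ref{edge} and its reflection handle the two end intervals. Hence $e_n=E_n-\sqrt{D_n}$ satisfies the hypothesis of Lemma \ref{soft}, and the expansion follows.

It remains to identify $c_0$. Put $z=\lambda/n$ and $J=1$ in Proposition \ref{bulk}(b), and let $n\to\infty$. This gives $2\gamma\sqrt{V_\alpha(\lambda)}=\sqrt{2\gamma\lambda}+O(\lambda^{-3/2})$ for large $\lambda$. Together with \eqref{edgelimit}, it shows that $C_\gamma(\alpha)$ converges absolutely. Now fix $L$, take $J=1$ in \eqref{bulkint}, and let $n\to\infty$:
\[
c_0=\frac{2\gamma}\pi\int_0^L\Big(\sqrt{V_\alpha}+\sqrt{V_\beta}\Big)\frac{d\lambda}\lambda-\frac4\pi\sqrt{2\gamma L}+O(1/L).
\]
Since $\int_0^L\sqrt{2\gamma\lambda}\,d\lambda/\lambda=2\sqrt{2\gamma L}$, letting $L\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{T3}}

All constants in this proof are absolute. By reflection, $E_n=\frac2\pi\int_{-\infty}^0\sigma\,ds$. Fix a large constant $K\ge1$ and put $\theta_1=\max(1/n,\gamma/K)\le1$. The substitution
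\[
s=-\theta-2\gamma\log(n\theta),\qquad|ds|=(1+2\gamma/\theta)\,d\theta,
\]
maps $[\theta_1,\infty)$ onto an interval $(-\infty,s_1]$ with $s_1<0$.

\emph{The interval $(-\infty,s_1]$.} Here $(p_k)$ is close to a geometric distribution. Write $w_ke^{sk}=e^{-\theta k}\rho_k$, with $\rho_k=0$ for $k>n$, and put $y=k\theta$. Then $\rho_0=1$. For $1\le k\le n$, the bounds $(n/k)^k\le\binom nk\le(en/k)^k$ give
\[
\frac{2\gamma}\theta\,y\log\frac1y\le\log\rho_k\le\frac{2\gamma}\theta\,y\log\frac ey\le2K .
\]
Hence $\rho_k\ge1$ for $k\le1/\theta$, and
\[
|\rho_k-1|\le C\,\frac{\theta_1}\theta\,(1+y)^2 .
\]
The last bound also holds for $k>n$, because then $y\theta_1/\theta=k\theta_1>1$. For $\theta\le1$, comparison with an integral now gives
\[
m_j:=\theta\sum_{k\ge0}(k\theta)^je^{-\theta k}\rho_k=j!+O(\theta+\theta_1/\theta)\quad(j=0,1,2),\qquad m_0\ge e^{-1}.
\]
Since $\theta^2V=m_2/m_0-(m_1/m_0)^2$, we obtain $\theta\sigma=1+O(\theta+\theta_1/\theta)$. For $\theta\ge1$ we have $V\le\sum_kk^2e^{-\theta k}\rho_k\le Ce^{-\theta}$. Therefore
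\[
\int_{-\infty}^{s_1}\sigma\,ds=\log\frac1{\theta_1}+O(1)=\log\frac n{1+\gamma n}+O(1).
\]

\emph{The interval $[s_1,0]$.} If $\gamma n\le K$, then $s_1=-1/n$. As $\sigma\le n$, this interval contributes $O(1)$, and $\sqrt{2\gamma n}=O(1)$ as well. If $\gamma n>K$, the interval corresponds to $z\in[z_1,1]$ with $z_1=e^{-1/(2K)}K/(\gamma n)$. There $\gamma\ell^2\ge\gamma nz/4\ge K/8$, so Proposition \ref{bulk}(c) applies. It gives
\[
\frac2\pi\int_{z_1}^12\gamma\sigma\,\frac{dz}z=\sqrt{2\gamma n}\Big(1-\frac4\pi\arctan\sqrt{z_1}\Big)+O(1)=\sqrt{2\gamma n}+O(1).
\]
Adding the two contributions proves the theorem.\qed

\section{Asymptotic behaviour for general coefficients}\label{S5}

\noindent\textbf{Strategy of the proof.} We divide the main interval into short pieces, each holding a bounded number of roots on average. Under finite variance we treat a piece by a functional limit theorem, as in \cite{FK}. Under a fourth moment we add a very small Gaussian noise and expand the Kac--Rice density. The use of Edgeworth expansions for this purpose follows \cite{BCP,ANW}. On the end intervals we pass to a limiting power series, as is done for Kac polynomials in \cite{DNV,LN}.

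To treat both half-lines together, fix a sign and \emph{write $\xi_k$ for $(\pm1)^k\xi_k$ from now on}. Reflection preserves the law of this sequence up to a common sign. Let $N(I)$ be the number of roots $x=z^\gamma$ of $P_n$ with $z\in I$, so that $N((0,\infty))=N_n^\pm$. If $\E\xi^4<\infty$, put
\[
\varrho(y)=\E\big[\xi^4\min(1,y|\xi|)\big],\qquad\Delta(\ell)=\ell^{-1}\varrho(\ell^{-1/2}).
\]
The function $\varrho$ is nondecreasing and tends to $0$ at $0$. It satisfies $\varrho(Ay)\le A\varrho(y)$ for $A\ge1$, and hence $\varrho(y)\ge cy$ for $y\le1$.

Let $g_k$ be i.i.d.\ standard Gaussian variables, independent of the $\xi_k$. Let $(X_\epsilon,Y_\epsilon)$ be the vector \eqref{XY} with $\xi_k$ replaced by $\xi_k+\epsilon g_k$. The next two lemmas are proved in Sections \ref{A2} and \ref{A3}.

\begin{lemma}\label{small}
If $\ell$ is large and $1\le T\le n$, then $\sup_{y\in\R}\P(|X-y|\le e^{-T})\le Ce^{-c\sqrt T}$.
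\end{lemma}

\begin{lemma}\label{edgeworth}
Suppose that $\E\xi^4<\infty$, $\ell$ is large and $\ell^{-9}\le\epsilon\le\ell^{-1}$. Then the density of $X_\epsilon$ and the continuous density $\mathsf p$ of $(X_\epsilon,Y_\epsilon)$ are bounded by $C$, and
\[
\int_\R|y|\,\mathsf p(0,y)\,dy=\frac1\pi\Big(1+\frac{\varkappa_\pm}\sigma\Big)+O(\Delta(\ell)).
\]
\end{lemma}

\subsection{The main interval}

Call $I=(z_0,z_0e^{\zeta_1/\ell}]$ a \emph{short interval} if $\ell=\ell(z_0)$ and $0\le\zeta_1\le1$.

\begin{proposition}\label{short}
Uniformly over $n$ and short intervals, $\E N(I)=\frac\gamma\pi\int_I\sigma\,dz/z+o(1)$ as $\ell\to\infty$. If $\E\xi^4<\infty$, then for large $\ell$,
\begin{equation}\label{shortE}
\E N(I)=\frac\gamma\pi\int_I(\sigma+\varkappa_\pm)\frac{dz}z+O(\Delta(\ell)).
\end{equation}
\end{proposition}

\begin{proof}
With $p_k$ and $u_k$ evaluated at $z_0$, and $0\le\epsilon\le1$, put
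\[
f_\epsilon(\zeta)=\sum_k(\xi_k+\epsilon g_k)\sqrt{p_k}\,e^{\gamma\zeta u_k}=f_0(\zeta)+\epsilon g(\zeta).
\]
Let $\mathcal N_\epsilon$ be the number of its zeros in $(0,\zeta_1]$, so that $\mathcal N_0=N(I)$.

\emph{Step 1: second moments.} For $|\zeta|=4$, Proposition \ref{bulk}(a) gives $\E|f_\epsilon(\zeta)|^2\le2\sum_kp_ke^{8\gamma|u_k|}\le C$. By Cauchy's formula,
\begin{equation}\label{max}
\E\max_{|\zeta|\le3}|f_\epsilon(\zeta)|^2\le C,
\end{equation}
and the same holds for $g$. If $f_\epsilon(0)\ne0$, Jensen's formula gives $\mathcal N_\epsilon\le\log\big(\max_{|\zeta|\le e}|f_\epsilon|/|f_\epsilon(0)|\big)$. Now $f_\epsilon(0)$ is $X$ plus an independent variable. So Lemma \ref{small} and \eqref{max} give $\P(\mathcal N_\epsilon\ge2T)\le Ce^{-c\sqrt T}$ for $1\le T\le n$. Since $\mathcal N_\epsilon\le n$, it follows that
\begin{equation}\label{L2}
\E\mathcal N_\epsilon^2\le C .
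\end{equation}

\emph{Step 2: finite variance.} Take any sequence of short intervals with $\ell\to\infty$ and $\zeta_1\to\zeta_*$. By Proposition \ref{bulk}(a), $\max_k\sqrt{p_k}\,e^{3\gamma|u_k|}\to0$ and $\E f_0(\zeta)f_0(\zeta')\to e^{\gamma(\zeta+\zeta')^2/4}$. Lindeberg's theorem gives convergence of the finite-dimensional distributions, and \eqref{max} with Montel's theorem gives tightness. So $f_0$ converges in law, locally uniformly in $|\zeta|<3$, to a Gaussian analytic function whose law does not depend on $\xi$.

Almost surely the limit has only simple real zeros and does not vanish at $0$ or $\zeta_*$. By Hurwitz's theorem and symmetry under conjugation, the number of real zeros in the interval is continuous at such a function. So $\mathcal N_0$ converges in law, and by \eqref{L2} its mean converges. The limit is the same as for Gaussian coefficients, for which $\E N(I)=\frac\gamma\pi\int_I\sigma\,dz/z$. This proves the first assertion.

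\emph{Step 3: the perturbed function.} Let $\E\xi^4<\infty$ and $\epsilon=\ell^{-8}$. Conditionally on the $\xi_k$, the process $X_\epsilon$ is Gaussian. Apply the Kac--Rice formula to it and average over the $\xi_k$. By \eqref{XY} this gives
\[
\E\mathcal N_\epsilon=\gamma\int_I\sigma\int_\R|y|\,\mathsf p(0,y)\,dy\,\frac{dz}z .
\]
Since $\int_I\sigma\,dz/z=O(1)$, Lemma \ref{edgeworth} shows that this equals the right side of \eqref{shortE}.

\emph{Step 4: removing the noise.} For $\zeta\in[0,1]$ and $z=z_0e^{\zeta/\ell}$ we have
\[
f_\epsilon=mX_\epsilon(z),\qquad f_\epsilon'=m'X_\epsilon(z)+m\frac{\gamma\sigma(z)}\ell Y_\epsilon(z),\qquad m(\zeta)^2=\sum_kp_ke^{2\gamma\zeta u_k}.
\]
Both $m$ and $\sigma(z)/\ell$ lie between positive constants. So the densities of $f_\epsilon(\zeta)$ and of $(f_\epsilon(\zeta),f'_\epsilon(\zeta))$ are bounded by $C$.

By \eqref{max}, outside an event of probability $O(\ell^{-4})$, the functions $f_0$ and $g$ and their first two derivatives are bounded by $\ell^2$ on $[0,1]$. Suppose that this holds and $\mathcal N_0\ne\mathcal N_\epsilon$. Then for some $\epsilon'\in[0,\epsilon]$, the function $f_{\epsilon'}$ vanishes at an endpoint of $[0,\zeta_1]$ or has a multiple zero in this interval. Indeed, otherwise $\mathcal N_{\epsilon'}$ would be locally constant in $\epsilon'$.

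In the first case $|f_\epsilon|\le\ell^{-6}$ at an endpoint, which has probability $O(\ell^{-6})$. In the second case $|f_\epsilon|$ and $|f'_\epsilon|$ are at most $\ell^{-6}$ at the multiple zero. They are then at most $3\ell^{-6}$ at some point of a fixed $\ell^{-8}$-net of $[0,1]$, which has probability $O(\ell^8\ell^{-12})$. Hence $\P(\mathcal N_0\ne\mathcal N_\epsilon)=O(\ell^{-4})$. By \eqref{L2} and the Cauchy--Schwarz inequality, $|\E\mathcal N_0-\E\mathcal N_\epsilon|=O(\ell^{-2})=O(\Delta(\ell))$.
\end{proof}

\subsection{The end intervals}

We shall use the following \emph{coin representation}. Generate $\xi_k$ by drawing two independent copies $\xi_k',\xi_k''$ of it and choosing one with a fair coin. Since $\xi$ is not constant, there is $d>0$ such that $q_0=\P(d\le|\xi'_k-\xi''_k|\le2d)>0$. Call $k$ \emph{active} if this event occurs.

\begin{proposition}\label{ends}
For each fixed large $L$, the sequences $\E N((0,L/n])$ and $\E N((n/L,\infty))$ have finite limits as $n\to\infty$.
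\end{proposition}

\begin{proof}
Evaluate $p_k$ at $z=L/n$ and put $F_n(y)=\sum_k\xi_k\sqrt{p_k}\,y^k$. By reflection, it is enough to treat the numbers of zeros of $F_n$ in $(0,1]$ and in $(0,1)$. By \eqref{Pi}, $\E\max_{|y|\le4}|F_n(y)|^2$ is bounded in $n$. Moreover $F_n(1)=X$. So Jensen's formula centred at $y=1$ and Lemma \ref{small} bound the second moments of these numbers, as in Step 1 above. It remains to prove almost sure convergence.

By \eqref{Pi}, almost surely $F_n$ converges locally uniformly to a positive multiple of the nonzero entire function $F(y)=\sum_k\xi_k\sqrt{\nu_k}\,y^k$, where $\lambda=L$. For large $n$, $F_n$ and $F$ vanish to the same order at $0$, so no other zero of $F_n$ tends to $0$. By Hurwitz's theorem, it suffices to show that almost surely $F(1)\ne0$ and all positive zeros of $F$ are simple.

We use Sperner's theorem in the manner of Erd\H{o}s \cite{Er}. Fix $j\ge0$ and a compact interval $U\subset(0,\infty)$ with rational endpoints, possibly a single point. The quantity $\min_UF^{(j)}$ is strictly increasing in each $\xi_k$ with $k\ge j$. Almost surely infinitely many indices are active. Condition on all pairs $(\xi'_k,\xi''_k)$, and on all coins except those of the first $m$ active indices $k\ge j$. The outcomes of these $m$ coins for which $\min_UF^{(j)}=0$ form an antichain. Their probability is thus at most $2^{-m}\binom m{\lfloor m/2\rfloor}$. Letting $m\to\infty$ gives $\P(\min_UF^{(j)}=0)=0$, and the same holds for the maximum.

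The case $U=\{1\}$, $j=0$ gives $F(1)\ne0$. A positive zero of $F$ of order $j+2$ is a zero of $F^{(j)}$ of order exactly two. It would force $\min_UF^{(j)}=0$ or $\max_UF^{(j)}=0$ for one of the countably many $U$. So almost surely there is no such zero.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

Fix a large $L$ and let $B=(L/n,n/L]$. By Theorem \ref{T2}, \eqref{edgelimit} and Proposition \ref{ends}, there is a number $c(L)$ such that
\begin{equation}\label{split}
\E N_n^\pm-\tfrac12\sqrt{2\gamma n}=\Big[\E N(B)-\frac\gamma\pi\int_B\sigma\,\frac{dz}z\Big]+c(L)+o(1)\qquad(n\to\infty).
\end{equation}
Divide $B$ into consecutive short intervals, all but the last with $\zeta_1=1$. For each of these full intervals, $\int_I\ell(z)\,dz/z$ lies between positive constants. So there are $O(\sqrt n)$ intervals, and each has $\ell^2\ge L/4$. By Proposition \ref{short}, the bracket in \eqref{split} is at most $\delta(L)\sqrt n$ in absolute value, where $\delta(L)\to0$ as $L\to\infty$. This proves (1) for $N_n^\pm$.

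If $\E\xi^4<\infty$, summing \eqref{shortE} shows that the bracket equals
\[
\frac{2\gamma}\pi\varkappa_\pm\log\frac nL+O\Big(L^{-1/2}+\int_L^n\varrho(\lambda^{-1/4})\frac{d\lambda}\lambda\Big).
\]
The integral is $o(\log n)$, which proves (2). Under the hypothesis of (3),
\[
\int_1^\infty\varrho(\lambda^{-1/4})\frac{d\lambda}\lambda\le4\,\E\big[\xi^4(1+\log^+|\xi|)\big]<\infty .
\]
So the remainder in (2) is bounded, and its upper and lower limits differ by at most a quantity that tends to $0$ as $L\to\infty$. The remainder does not depend on $L$, so it converges.

Finally, if $P_n\not\equiv0$, the multiplicity of the root $0$ is the least $k$ with $\xi_k\ne0$. This index has a geometric law, so $\E(N_n-N_n^+-N_n^-)$ has a finite limit. The statements about $N_n$ follow.\qed

\section{Summary and outlook}\label{S6}

For Gaussian payoff differences, the mean number of internal equilibria is $E_n/2$. It is now known to within $0.32$ for every group size, and it has an expansion to all orders. For other centred i.i.d.\ payoff differences of finite variance, the leading term $\sqrt{n/2}$ is unchanged. When the fourth moment is finite, skewness and kurtosis enter at order $\log n$.

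\emph{The non-Gaussian constant.} Our proof gives no closed formula for the constant in Theorem \ref{T4}(3). We also do not know whether the logarithm in its moment condition is needed.

\emph{Fluctuations.} Only the mean is treated here. The central limit theorem conjectured in \cite{DH23} is not addressed.

\section{Appendix}

\subsection{Proof of Proposition \ref{bulk}}\label{A1}

\emph{The summands.} Write $u=u_k$. Then $k=nt(1+au)$ and $n-k=n(1-t)(1-bu)$, so
\begin{equation}\label{inv}
\frac1k=\frac{a(a+b)}{1+au},\qquad\frac1{n-k}=\frac{b(a+b)}{1-bu}.
\end{equation}
Regard $H(u)=k\log(1+au)+(n-k)\log(1-bu)$ as a function of real $u$. Direct differentiation gives
\begin{equation}\label{H}
H(0)=H'(0)=0,\qquad H''(u)=\frac1{(1+au)(1-bu)}.
\end{equation}
Up to a factor independent of $k$, the weight $w_k$ equals $[G_\alpha(k)G_\beta(n-k)]^{-\gamma}$, where $G_\alpha(k)=k!\,\Gamma(k+1+\alpha)$. Stirling's series reads
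\[
\log G_\alpha(k)=2(k\log k-k)+(\alpha+1)\log k+\log(2\pi)+B_\alpha(k),
\]
where $B_\alpha(k)$ has a complete expansion in positive powers of $1/k$. For $|u|\le\ell^{1/6}$ it follows that
\begin{equation}\label{q}
w_kz^{2\gamma k}=K_n(1+z)^{2\gamma n}t^{-\gamma(\alpha+1)}(1-t)^{-\gamma(\beta+1)}\,q_k,\qquad q_k=e^{-\gamma u^2+\Psi},
\end{equation}
where $K_n$ does not depend on $k$ or $z$, and
\[
-\Psi/\gamma=2H(u)-u^2+(\alpha+1)\log(1+au)+(\beta+1)\log(1-bu)+B_\alpha(k)+B_\beta(n-k).
\]
For the remaining $k$, define $q_k$ by the first equation in \eqref{q}.

By \eqref{inv} and \eqref{H}, for every $m\ge1$,
\[
\Psi=\sum_{j=1}^{m-1}\Psi_j(a,b,u)+O\big(\ell^{-m}(1+|u|)^{m+2}\big).
\]
Here $\Psi_j$ is a polynomial that is homogeneous of degree $j$ in $(a,b)$. In $u$ it has degree at most $j+2\le3j$ and the parity of $j$. Since $(1+|u|)^3/\ell=O(\ell^{-1/2})$, exponentiating gives
\begin{equation}\label{Q}
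q_k=e^{-\gamma u^2}\Big(1+\sum_{j=1}^{m-1}Q_j(a,b,u)+O\big(\ell^{-m}(1+|u|)^{3m}\big)\Big),
\end{equation}
where the polynomial $Q_j$ has the same homogeneity and parity as $\Psi_j$.

In particular, $\log q_k=-\gamma u_k^2+O(\ell^{-1/2})$ for $|u_k|\le\ell^{1/6}$. Beyond this range, the concave sequence $\log q_k$ lies below the extension of its chord from the centre to the end of the range. Hence
\begin{equation}\label{tail}
q_k\le C\exp(-c\,\ell^{1/6}|u_k|)\qquad(|u_k|>\ell^{1/6}).
\end{equation}

\emph{The sum.} By Poisson summation, $\ell^{-1}\sum_{k\in\mathbb Z}u_k^je^{-\gamma u_k^2}$ equals $\int u^je^{-\gamma u^2}du$ up to an error smaller than every power of $1/\ell$. The terms with $|u_k|>\ell^{1/6}$ are negligible in the same sense, both in this sum and, by \eqref{tail}, in $\sum_kq_k$. The $Q_j$ with odd $j$ integrate to zero. Thus $\sum_kq_k=\ell\sqrt{\pi/\gamma}\,(1+O(\ell^{-2}))$, and (a) follows from \eqref{Q} and \eqref{tail}.

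More precisely, the factor $1+O(\ell^{-2})$ has an expansion in homogeneous polynomials of even degree in $(a,b)$. Insert it in \eqref{q}, use $\ell=\sqrt{nz}/(1+z)$, and take logarithms. The total exponent of $1+z$ is $2\gamma n+\gamma(\alpha+\beta+2)-1=D_n$. So for every $m$,
\begin{equation}\label{logZ}
\log Z=K_n'+\big(\tfrac12-\gamma(\alpha+1)\big)\log z+D_n\log(1+z)+\sum_{j=1}^{m-1}R_j(a,b)+r,\qquad r=O(\ell^{-2m}),
\end{equation}
where $K'_n$ does not depend on $z$ and $R_j$ is a homogeneous polynomial of degree $2j$.

\emph{Proof of (b).} Let $\partial=z\,d/dz$. Since $\partial a=-a/2$ and $\partial b=b/2$, this operator preserves homogeneous polynomials of each degree. By (a),
\[
\partial^3\log Z=(2\gamma)^3\sum_k(k-\mu)^3p_k=O(\ell^3).
\]
Also $D_n\partial^3\log(1+z)=O(\ell^2)$. Hence $\partial^3r=O(\ell^3)$. Comparing $\partial^2r$ with a second difference of step $\delta=\ell^{-1-2m/3}$ in $\log z$ gives
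\[
\partial^2r=O(\delta^{-2}\ell^{-2m}+\delta\ell^3)=O(\ell^{2-2m/3}).
\]
Take $m=3J+3$ and apply $\partial^2$ to \eqref{logZ}. We obtain
\[
4\gamma^2V=\rho\ell^2+R+O(\ell^{-2J}),\qquad\rho=\frac{D_n}n=2\gamma+D_0ab,\qquad R=\sum_{j=1}^{J-1}\partial^2R_j=O(\ell^{-2}).
\]
Since $1/\ell=a+b$, the binomial series gives
\[
2\gamma\sigma=\sqrt\rho\,\ell+\sum_{i\ge1}\binom{1/2}i\rho^{1/2-i}(a+b)^{2i-1}R^i+O(\ell^{-2J-1}).
\]
The first term is $\sqrt{D_nz}/(1+z)$. In the sum, expand $\rho^{1/2-i}$ in powers of $ab\le\ell^{-2}$. Only monomials in $(a,b)$ of odd degree at least $3$ occur, which proves (b).

\emph{Proof of (c).} Put $u'=\sqrt\gamma\,u$ and $\ell'=\sqrt\gamma\,\ell$. Let $\ell'$ be large and $|u'|\le(\ell')^{1/6}$, so that $|u|/\ell\le\frac12$. Formula \eqref{q} holds in this range too, and with absolute constants,
\[
\Psi=\gamma(b-a)(u-u^3/3)+O\big(\gamma(1+u^4)/\ell^2\big).
\]
Hence $q_k=e^{-(u')^2}\big(1+Q(u')+O((1+|u'|)^6/(\ell')^2)\big)$, where $Q$ is an odd cubic with coefficients $O(1/\ell')$. Concavity gives \eqref{tail} with $u',\ell'$ in place of $u,\ell$. The points $u'_k$ have spacing $\sqrt\gamma/\ell\le1/\ell'$. Summing as above, we find that under $(p_k)$ the variable $u'$ has mean $O(1/\ell')$ and second moment $\frac12+O((\ell')^{-2})$. So $V=\frac{\ell^2}{2\gamma}\big(1+O((\ell')^{-2})\big)$, which gives (c).\qed

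\subsection{Proof of Lemma \ref{small}}\label{A2}

Choose $\delta_0>0$ such that
\begin{equation}\label{cf}
|\E e^{iy\xi}|\le e^{-y^2/4}\qquad(|y|\le\delta_0).
\end{equation}
Since $p_k\le C/\ell$, we get $|\E e^{i\theta X}|\le e^{-\theta^2/4}$ for $|\theta|\le c\sqrt\ell$. Esseen's inequality \cite{Es} states that
\[
\sup_y\P(|X-y|\le r)\le Cr\int_{-1/r}^{1/r}|\E e^{i\theta X}|\,d\theta\qquad(r>0).
\]
It bounds the probability in the lemma by $C(e^{-T}+\ell^{-1/2})$. This settles the case $T\le\log\ell$.

For $T>\log\ell$ we extract a lacunary subsequence of the weights, a device used in \cite{TV}. We may assume that $T$ is large and, by reflection, that $z\le1$. Put $k_i=\lceil nt\rceil+i\lceil A\ell\rceil$. By Proposition \ref{bulk}(a), the constant $A$ can be chosen so that $p_{k_1}\le p_{k_0}/16$. Let $m=\lfloor c'\sqrt T\rfloor$ with a small constant $c'$. Since $T\le n$ and $\ell\le\sqrt n$, we have $k_m\le3n/4$. By log-concavity, $p_{k_{i+1}}\le p_{k_i}/16$ for $i<m$.

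For $nt\le k\le3n/4$, both $k$ and $n-k$ are at least $\ell^2$, and
\[
\frac k{(n-k)z}=\frac{1+au_k}{1-bu_k}\le1+\frac{4u_k}\ell .
\]
So \eqref{ratio} gives $\log(p_k/p_{k+1})\le C(1+u_k)/\ell$. Summing over $k_0\le k<k_m$, we obtain for small $c'$
\[
\sqrt{p_{k_m}}\ge c\,\ell^{-1/2}e^{-Cm^2}\ge ce^{-3T/4}.
\]

In the coin representation, condition on everything except the coins of the active indices among $k_0,\dots,k_m$. Two outcomes of these coins that first differ at $k_i$ give values of $X$ at distance at least
\[
d\sqrt{p_{k_i}}-2d\sum_{j=i+1}^m\sqrt{p_{k_j}}\ge\tfrac d3\sqrt{p_{k_m}}>2e^{-T}.
\]
So at most one outcome satisfies $|X-y|\le e^{-T}$. Averaging over the set of active indices bounds the probability by $(1-q_0/2)^{m+1}\le e^{-c\sqrt T}$.\qed

\subsection{Proof of Lemma \ref{edgeworth}}\label{A3}

\emph{Reduction to characteristic functions.} As in \cite{BD}, we express the Kac--Rice density through the characteristic function $\phi(\omega)$ of $(X_\epsilon,Y_\epsilon)$, where $\omega=(\theta,\eta)$. Define
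\[
\Lambda(\psi)=\frac1{2\pi^2}\iint\frac{\psi(\theta,0)-\frac12\psi(\theta,\eta)-\frac12\psi(\theta,-\eta)}{\eta^2}\,d\theta\,d\eta,\qquad
\|\psi\|=\sup_\omega\,(1+|\omega|)^3\max_{0\le j\le2}|\nabla^j\psi(\omega)| .
\]
Taylor's formula for $|\eta|\le1$ and the trivial bound for $|\eta|>1$ give $|\Lambda(\psi)|\le C\|\psi\|$. Also $\Lambda(\psi)=0$ if $\psi$ is odd. The identities
\[
|y|=\frac1\pi\int\frac{1-\cos\eta y}{\eta^2}\,d\eta,\qquad
\int\mathsf p(0,y)e^{i\eta y}dy=\frac1{2\pi}\int\phi(\theta,\eta)\,d\theta
\]
show that $\int|y|\,\mathsf p(0,y)\,dy=\Lambda(\phi)$. By Fourier inversion, both densities in the lemma are at most $C\|\phi\|$.

Proposition \ref{bulk} gives $\mu=nt+O(1)$ and $\sigma=\ell/\sqrt{2\gamma}+O(1)$. Hence, for $|u_k|\le\ell^{1/6}$,
\begin{equation}\label{pv}
p_k=\frac{e^{-v_k^2/2}}{\sigma\sqrt{2\pi}}\Big(1+O\big((1+|v_k|)^3/\ell\big)\Big).
\end{equation}
Let $\mathbf e_k=\sqrt{p_k}\,(1,v_k)$ and $y_k=\mathbf e_k\cdot\omega$. Then $\sum y_k^2=|\omega|^2$ and $\sum|\mathbf e_k|^2=2$. By Proposition \ref{bulk}(a), $|\mathbf e_k|\le C\ell^{-1/2}$ and $\sum|\mathbf e_k|\le C\ell^{1/2}$. Put
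\[
T_3=\frac{\kappa_3}6\sum_k(\pm1)^ky_k^3,\qquad T_4=\frac{\kappa_4}{24}\sum_ky_k^4,\qquad
\phi_*=e^{-|\omega|^2/2}\big(1-iT_3+T_4-\tfrac12T_3^2\big).
\]
We shall prove that
\begin{equation}\label{norm}
\|\phi-\phi_*\|=O(\Delta(\ell)).
\end{equation}
Write $\phi=\phi_0\,e^{-\epsilon^2|\omega|^2/2}$, where $\phi_0=\prod_k\E e^{iy_k\xi_k}$.

\emph{The range $|\omega|\le c'\sqrt\ell$, with $c'$ small.} Near $y=0$, the fourth derivative of $\log\E e^{iy\xi}$ is $\kappa_4+O(\varrho(|y|))$. Thus
\[
\log\E e^{iy\xi}=-\frac{y^2}2-\frac{i\kappa_3y^3}6+\frac{\kappa_4y^4}{24}+r(y),\qquad|r^{(j)}(y)|\le C|y|^{4-j}\varrho(|y|)\quad(j=0,1,2).
\]
Write $F\prec\delta$ if $F$ and its derivatives up to order two are bounded by $C\delta(1+|\omega|)^C$. Then $\phi_0=e^{-|\omega|^2/2+T}$, where $T=-iT_3+T_4+R$ and
\[
T_3\prec\ell^{-1/2},\qquad T_4\prec\ell^{-1},\qquad R\prec\Delta(\ell),\qquad|T|\le C\sum_k|y_k|^3\le|\omega|^2/4 .
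\]
It follows that
\[
e^{-|\omega|^2/4}\big(e^T-1-T-\tfrac12T^2\big)\prec\ell^{-3/2},\qquad T^2+T_3^2\prec\ell^{-3/2}.
\]
Also $e^{-\epsilon^2|\omega|^2/2}-1\prec\ell^{-2}$, and $\ell^{-3/2}=O(\Delta(\ell))$. So in this range $\phi-\phi_*$ and its derivatives up to order two are $O(\Delta(\ell)e^{-|\omega|^2/8})$. Outside this range, the contribution of $\phi_*$ to the norm is $O(e^{-c\ell})$, so only $\phi$ remains to be bounded.

\emph{The range $c'\sqrt\ell\le|\omega|\le\ell^{10}$.} Consider the indices with $|v_k|\ge1$ and $|u_k|\le\ell^{1/6}$ that lie on a side of $\mu$ where $\theta\eta v_k\ge0$. For these, $|y_k|=\sqrt{p_k}\,(|\theta|+|\eta||v_k|)$. By \eqref{pv}, consecutive values of $|y_k|$ have ratio $1+O(\ell^{-1/2})$. The innermost value is at least a constant $c''>0$, and the outermost is at most $\ell^{11}e^{-c\ell^{1/3}}$. So at least $c\sqrt\ell$ of the values lie in $[\delta/2,\delta]$, where $\delta=\min(c'',\delta_0)$.

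By \eqref{cf}, the product defining $\phi_0$ is therefore $O(e^{-c\sqrt\ell})$, even if any two factors are omitted. By the product rule, $\phi_0$ and its derivatives up to order two are $O(\ell e^{-c\sqrt\ell})$. This range thus contributes $O(\Delta(\ell))$ to the norm.

\emph{The range $|\omega|\ge\ell^{10}$.} Here $e^{-\epsilon^2|\omega|^2/2}\le e^{-|\omega|^{1/5}/2}$. The derivatives of $\phi_0$ up to order two are bounded by $C$, because $(X,Y)$ has identity covariance. This proves \eqref{norm}. Since $\|\phi_*\|\le C$, the density bounds follow.

\emph{Evaluation of $\Lambda(\phi_*)$.} We use \eqref{pv} and the tail bound in Proposition \ref{bulk}(a) to replace sums by integrals. Coefficient by coefficient,
\begin{align*}
\sum_ky_k^4&=\frac1{2\pi\sigma}\int e^{-v^2}(\theta+\eta v)^4dv+O(\ell^{-2})
=\frac{\theta^4+3\theta^2\eta^2+\frac34\eta^4}{2\sqrt\pi\,\sigma}+O(\ell^{-2}),\\
\sum_ky_k^3&=\frac1{(2\pi)^{3/4}\sqrt\sigma}\int e^{-3v^2/4}(\theta+\eta v)^3dv+O(\ell^{-3/2})\\
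&=\Big(\frac2{3\sqrt{2\pi}\,\sigma}\Big)^{1/2}(\theta^3+2\theta\eta^2)+O(\ell^{-3/2}).
\end{align*}
The functions $v^je^{-3v^2/4}$ have bounded variation. Pairing consecutive terms therefore shows that the coefficients of $\sum_k(-1)^ky_k^3$ are $O(\ell^{-3/2})$. So $T_3^2$ matters only for the sign $+$.

Gaussian integration gives, with $(-1)!!=1$,
\[
\pi\Lambda\big(\theta^{2m}\eta^{2j}e^{-|\omega|^2/2}\big)=
\begin{cases}(2m-1)!!,&j=0,\\-(2m-1)!!,&j=1,2.\end{cases}
\]
So the polynomial $\theta^4+3\theta^2\eta^2+\frac34\eta^4$ contributes $3-3-\frac34=-\frac34$. The polynomial $(\theta^3+2\theta\eta^2)^2=\theta^6+4\theta^4\eta^2+4\theta^2\eta^4$ contributes $15-12-4=-1$. The odd term $iT_3$ contributes nothing. For the sign $+$ we obtain
\[
\pi\Lambda(\phi_*)=1-\frac34\cdot\frac{\kappa_4}{24}\cdot\frac1{2\sqrt\pi\,\sigma}+\frac{\kappa_3^2}{72}\cdot\frac2{3\sqrt{2\pi}\,\sigma}+O(\ell^{-2})=1+\frac{\varkappa_+}\sigma+O(\ell^{-2}).
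\]
For the sign $-$ the term with $\kappa_3^2$ is absent, which gives $\varkappa_-$. Together with \eqref{norm}, this proves the lemma.\qed

\end{document}
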